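# Minimax-optimal robust synchronization of parabolic multi-agent systems by boundary output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best achievable robust synchronization accuracy for the network of identical, open-loop stable reaction–diffusion agents studied by Bi, Zheng, Zhu, and Zhang. Each agent receives the reference and measures two boundary outputs without noise. It is subject to Dirichlet disturbances of any size, an in-domain disturbance bounded by $F$, and a Robin disturbance bounded by $\delta$. Over all output feedback schemes, including nonlinear, centralized, and noncausal ones, the least worst-case asymptotic tracking error in the max-norm is an explicit number $\Gamma(F,\delta)$, and the least synchronization error is $2\Gamma(F,\delta)$. Both values are attained by a linear decentralized controller tuned to the ratio $\delta/F$, whose disturbance observer folds the spatial domain at a suitable point. The controller also improves the known decay rate and makes the closed-loop system input-to-state stable, with constants independent of the number of agents.

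## 1 Introduction

Synchronization of multi-agent systems (MASs) governed by partial differential equations has been studied for disturbances with bounded derivatives [14], for disturbances generated by a known model [5], and within the theory of input-to-state stability (ISS) [1]. Unknown boundary disturbances can be removed by active disturbance rejection control (ADRC) [8], which estimates them from a copy of the plant and an inverted system. See [7] for the heat equation and [9] for abstract boundary control systems.

The closest work is that of Bi, Zheng, Zhu, and Zhang [2]. Their agents have reaction coefficient $\lambda>0$, Robin coefficient $l>0$, an in-domain disturbance $f$, Dirichlet disturbances $q,d_0$, and a Robin disturbance $d_1$. Their controller rejects $q$ and couples the agents over a directed cycle. For each $\sigma'\in(0,\lambda)$, [2, Theorem 3.2] bounds the tracking error of agent $i$ in the max-norm by a transient of order $e^{-\sigma't}$ plus

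$$
\widetilde{\mathcal C}_i\Big(\frac{2}{\lambda-\sigma'}\max_j\|f^{(j)}\|_t+\max_j\|d_0^{(j)}\|_t+\frac1l\max_j\|d_1^{(j)}\|_t\Big),\qquad \widetilde{\mathcal C}_i>1. \tag{1}
$$

A similar estimate is given for the synchronization error.

Other ISS results, for single equations [10, 15] or coupled heat equations [6], concern a given system. Worst-case optimal design has been developed for finite-dimensional control [4], interval observers [3], and guaranteed estimation of parabolic systems [11]. To our knowledge, these works do not determine the best accuracy achievable for the MAS of [2]. Two difficulties arise.

- The outputs do not fully separate the effects of $q$, $f$, and $d_1$. An optimal observer must extract all the information they contain.
- The resulting closed-loop kernel changes sign, so its max-norm gain is not the response to a constant input.

For the plant and measurements of [2], and all positive values of its coefficients, our contributions are as follows.

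1. We construct a family of decentralized controllers that reject both $q$ and $d_0$, with decay rates larger than $\lambda$. One member also rejects $d_1$ and has less than half the gain for $f$ in (1).
2. We prove that a suitably tuned member minimizes the worst-case asymptotic estimation, tracking, and synchronization errors among all control schemes, and we compute these minima.
3. We prove ISS of the closed-loop system. For Dirichlet disturbances with a given bound on their derivative, we also show that finite feedback gains approach the optimum.

The use of a plant copy comes from [7, 2]. The lower bound follows the indistinguishability principle of optimal recovery [13], and the sign argument in Section 5.4 is the alignment principle of $L^1$ control [4]. The new ingredients are the folded observer, which builds on the method of images, and the kernel estimate in Lemma 5.2.

Section 2 formulates the problem, and Section 3 gives the design and the results. Sections 4 and 5 contain the proofs. Section 6 evaluates the bounds for an example, and Section 7 concludes.

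*Notation:* Let $Q_\infty:=(0,1)\times(0,\infty)$. The spatial sup-norm is $\|\cdot\|$, and $\|\cdot\|_t$ is the supremum over times in $[0,t]$ and, where applicable, over space. Let $\phi^+:=\max\{\phi,0\}$ and $\phi^{(i,j)}:=\phi^{(i)}-\phi^{(j)}$. Convolution in time is denoted by $*$. The Laplace transform in time is $\check\phi(s)$, and $\bar\phi:=\check\phi(0)$. The agent index is omitted when only one agent is involved.

## 2 Problem Setting and Preliminaries

Let $\alpha,\lambda,l>0$, $\mu:=\sqrt{\lambda/\alpha}$, and $\mathcal L\phi:=\phi_t-\alpha\phi_{xx}+\lambda\phi$. For $i=1,\dots,N$, agent $i$ is described by

$$
\begin{aligned}
&\mathcal Lu^{(i)}=f^{(i)}\quad\text{in }Q_\infty,\\
&u^{(i)}(0,t)=q^{(i)}(t)+d_0^{(i)}(t)+U_0^{(i)}(t),\\
&u_x^{(i)}(1,t)+lu^{(i)}(1,t)=d_1^{(i)}(t)+U_1^{(i)}(t),\\
&y^{(i)}(t)=u_x^{(i)}(0,t),\qquad z^{(i)}(t)=u^{(i)}(1,t),
\end{aligned}\tag{2}
$$

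where $U_0^{(i)},U_1^{(i)}$ are the commanded inputs and $y^{(i)},z^{(i)}$ are measured. The reference satisfies

$$
\mathcal Lu^{\rm ref}=0,\qquad u^{\rm ref}(0,t)=r(t),\qquad u_x^{\rm ref}(1,t)+lu^{\rm ref}(1,t)=0. \tag{3}
$$

As in [2], every agent receives $r$ and $z^{\rm ref}:=u^{\rm ref}(1,\cdot)$. The tracking error is $\tilde u^{(i)}:=u^{(i)}-u^{\rm ref}$, and the synchronization error is $u^{(i,j)}$.

We assume throughout that $f^{(i)}\in C(\overline Q_\infty)$, that $q^{(i)},d_0^{(i)},d_1^{(i)},r\in C^1([0,\infty))$, and that all initial data are in $L^\infty$. No compatibility conditions are imposed.

A *solution* $\phi$ on an interval $J$ is bounded on every $J\times(0,T)$, belongs to $W^{2,1}_p(J\times(t_1,T))$ for all $p<\infty$ and $0<t_1<T$, and attains its initial datum $\phi_0$ in $L^2(J)$. By the parabolic embedding theorem [12, Ch. II], $\phi$ and $\phi_x$ are continuous on $\overline J\times(0,\infty)$, and $\phi(x,\cdot)$ is locally Hölder on $(0,\infty)$ with every exponent below one. Boundary conditions are imposed for $t>0$.

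We use the following standard facts.

**Lemma 2.1.** *Consider $\mathcal L\phi=g$ on a bounded interval, with $\phi_0$ bounded and $g$ bounded on bounded time intervals. At each end, prescribe either*

- *a Dirichlet datum that is bounded near $t=0$ and locally Hölder on $(0,\infty)$ with every exponent below one, or*
- *a $C^1$ datum for $\partial_n\phi+\kappa\phi$, where $\kappa\ge0$.*

*There is a unique solution, and it is given by Green's formula. Moreover, any function of the solution class whose source, initial datum, and boundary data are nonpositive is nonpositive.*

*Proof.* For nonpositive data, testing with $\phi^+$ gives $\frac{d}{dt}\int(\phi^+)^2dx\le0$. This proves the comparison statement and uniqueness. For existence, approximate the data by smooth compatible data. Comparison bounds the classical solutions uniformly, and the local $W_p^{2,1}$ estimates [12, Ch. IV] give a limit in the stated class. Green's formula passes to the limit by dominated convergence and shows that the initial datum is attained. ∎

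A *control scheme* is any set $\mathfrak C$ of signal tuples

$$
\big(r,\;z^{\rm ref},\;(U_0^{(i)},U_1^{(i)},y^{(i)},z^{(i)})_{i=1}^N\big). \tag{4}
$$

A *closed-loop trajectory* is a solution of (2)–(3) whose signals belong to $\mathfrak C$. We only require that there be a closed-loop trajectory with zero disturbances. No linearity, causality, or communication graph is assumed.

Given $F>0$ and $\delta\ge0$, the objective is to minimize the worst asymptotic errors over all closed-loop trajectories with

$$
|f^{(i)}|\le F,\qquad |d_1^{(i)}|\le\delta,\qquad q^{(i)},\,d_0^{(i)}\text{ of arbitrary size},\qquad i=1,\dots,N. \tag{5}
$$

## 3 Controller Design and Main Results

### 3.1 Controller Design

Define $a_0$ by $2\sinh(\mu a_0)=\sinh\mu$. Since $\sinh\mu>2\sinh(\mu/2)$, we have $a_0\in(\frac12,1)$. Choose a *folding point* $a\in[a_0,1]$ and set

$$
b:=2a-1,\qquad \omega:=\frac{\pi}{2a},\qquad \sigma:=\lambda+\alpha\omega^2,\qquad k:=\omega\tan\frac\omega2 .
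$$

The fold of a function $\phi$ on $(0,1)$ is

$$
(\mathcal T\phi)(x):=\begin{cases}\phi(x),&0<x<b,\\ \phi(x)-\phi(2a-x),&b<x<a.\end{cases}
$$

Each agent first runs a copy of its plant,

$$
\mathcal Lv=0\ \text{ in }Q_\infty,\qquad v(0,t)=U_0(t),\qquad v_x(1,t)+lv(1,t)=U_1(t), \tag{6}
$$

and forms the residuals $Y:=y-v_x(0,\cdot)$ and $Z:=z-v(1,\cdot)$.

The *folded observer* estimates $\mathcal T(u-v)$. With $[\phi]:=\phi(b+,t)-\phi(b-,t)$, it is given by

$$
\begin{aligned}
&\mathcal L\hat q=0\quad\text{for }x\in(0,b)\cup(b,a),\\
&\hat q_x(0,t)=Y(t),\qquad \hat q(a,t)=0,\qquad [\hat q]=-Z(t),\qquad [\hat q_x]=-lZ(t).
\end{aligned}\tag{7}
$$

If $a=1$, the second interval is empty, and the last three conditions are replaced by $\hat q(1,t)=Z(t)$. The value $\hat q(0,t)$ estimates $q+d_0$.

A second observer serves the Robin boundary:

$$
\mathcal L\hat w=0\ \text{ in }Q_\infty,\qquad \hat w(0,t)=\hat q(0,t),\qquad \hat w(1,t)=Z(t). \tag{8}
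$$

The control laws are

$$
U_0=r-\hat q(0,\cdot),\qquad U_1=-\hat w_x(1,\cdot)-l\hat w(1,\cdot)-k(z-z^{\rm ref}). \tag{9}
$$

All agents use the same $a$, and they exchange no information.

**Remark 1.** As in [2], the estimates are cancelled instantaneously, so the closed loop is a system of simultaneous equations. Section 4 shows that it has a unique solution, which depends causally on the data. Proposition 3.7 treats a variant without instantaneous cancellation.

### 3.2 Main Results

Define

$$
A:=\frac{\cosh\mu a+\cosh\mu(1-a)-2}{\lambda\cosh\mu a},\qquad
B:=\frac{\sinh\mu(1-a)}{\mu\cosh\mu a},\qquad
\rho:=\frac{2\sinh\mu a-\sinh\mu}{\alpha\mu\cosh\mu}\ge0,
$$

$$
\beta(t):=\min\Big\{e^{-\lambda t},\ \frac{4e^{-\sigma t}}{\pi\cos(\omega/2)}\Big\}.
$$

For each agent, let

$$
w:=u-v,\qquad \tilde q:=\mathcal Tw-\hat q,\qquad \zeta:=v+\hat w-u^{\rm ref}. \tag{10}
$$

Let $E^{(i)}$ be the largest of $\|\tilde u_0^{(i)}\|$, $\|\tilde q_0^{(i)}\|$, and $\|\zeta_0^{(i)}\|$. Define $E^{(i,j)}$ in the same way from the differences between agents $i$ and $j$.

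The first result bounds the estimation error.

**Theorem 3.1.** *For every $a\in[a_0,1]$ and $t>0$,*

$$
|q^{(i)}(t)+d_0^{(i)}(t)-\hat q^{(i)}(0,t)|\le\frac4\pi e^{-\sigma t}\|\tilde q_0^{(i)}\|+A\|f^{(i)}\|_t+B\|d_1^{(i)}\|_t .
$$

The second result bounds the tracking and synchronization errors over the whole spatial domain.

**Theorem 3.2.** *Under (6)–(9), for every $a\in[a_0,1]$ and $t>0$,*

$$
\|\tilde u^{(i)}(\cdot,t)\|\le\beta(t)E^{(i)}+A\|f^{(i)}\|_t+B\max\big\{\|d_1^{(i)}\|_t,\ \rho\|f^{(i)}\|_t\big\}, \tag{11}
$$

$$
\|u^{(i,j)}(\cdot,t)\|\le\beta(t)E^{(i,j)}+A\|f^{(i,j)}\|_t+B\max\big\{\|d_1^{(i,j)}\|_t,\ \rho\|f^{(i,j)}\|_t\big\}. \tag{12}
$$

For $F>0$ and $\delta\ge0$, let $\theta:=\min\{\alpha\mu\delta/F,\ \tanh\mu\}$ and

$$
\Gamma(F,\delta):=\frac F\lambda\Big(1+\cosh\mu+\theta\sinh\mu-\sqrt{4+(\sinh\mu+\theta\cosh\mu)^2}\Big). \tag{13}
$$

We call $a$ *tuned* if $2\sinh\mu a=\sinh\mu+\theta\cosh\mu$. This value lies in $[a_0,1]$. It satisfies $\rho F\le\delta$, with equality if $a<1$, while $B=0$ if $a=1$. Together with Lemma 5.1 below, this gives

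$$
AF+B\delta=(A+\rho B)F=\Gamma(F,\delta)\qquad\text{for the tuned }a. \tag{14}
$$

The third result shows that no scheme does better.

**Theorem 3.3.** *Fix a control scheme, $F>0$, $\delta\ge0$, $\varepsilon>0$, and $i\ne j$. Let $q_{\rm est}$ be any estimate computed from the signals (4). For each of the quantities*

$$
|q^{(i)}(t)-q_{\rm est}(t)|,\qquad |\tilde u^{(i)}(0,t)|,\qquad |u^{(i,j)}(0,t)|,
$$

*there is a closed-loop trajectory satisfying (5) along which its upper limit as $t\to\infty$ is at least $\Gamma(F,\delta)-\varepsilon$. Only agent $i$ needs to be disturbed, and one can take $d_0^{(i)}=0$, $|q^{(i)}|\le F/\lambda$, and $|\dot q^{(i)}|\le\varepsilon$. If agent $j$ may be disturbed too, the lower bound for the third quantity doubles.*

Theorems 3.2 and 3.3 and identity (14) solve the problem of Section 2.

**Corollary 3.4.** *Let $F>0$, $\delta\ge0$, and $i\neq j$. With suprema taken over the closed-loop trajectories satisfying (5),*

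$$
\min_{\mathfrak C}\,\sup\,\limsup_{t\to\infty}\|\tilde u^{(i)}(\cdot,t)\|=\Gamma(F,\delta),\qquad
\min_{\mathfrak C}\,\sup\,\limsup_{t\to\infty}\|u^{(i,j)}(\cdot,t)\|=2\Gamma(F,\delta).
$$

*Both minima are attained by (6)–(9) with the tuned $a$.*

**Remark 2.** Theorem 3.2 requires no prior information on the disturbances. For $a=1$, it reads

$$
\|\tilde u^{(i)}(\cdot,t)\|\le\beta(t)E^{(i)}+\frac1\lambda\Big(1-\frac1{\cosh\mu}\Big)\|f^{(i)}\|_t,\qquad\sigma=\lambda+\frac{\alpha\pi^2}4 .
$$

Compared with (1), the terms in $d_0$ and $d_1$ have disappeared, and the gain for $f$ is less than half as large. The rate exceeds $\lambda$, and the disturbances of other agents do not enter.

**Remark 3.** In [2], the plant copy is driven by the realized inputs $U_0+d_0$ and $U_1+d_1$, whereas (6) uses only the commands. If the realized inputs are available, then $d_0$ and $d_1$ are known and can be subtracted. The optimum is then

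$$
\Gamma(F,0)=\frac F\lambda\Big(1+\cosh\mu-\sqrt{3+\cosh^2\mu}\Big),
$$

because the trajectories in Theorem 3.3 have $d_0=d_1=0$ when $\delta=0$.

No sharper analysis of the controller in [2] can reach this value. Its observer error solves $\mathcal L\phi=f$ with $\phi_x(0,t)=0$ and $\phi_x(1,t)=-l\phi(1,t)$. For $f\equiv F$ and $d_0=0$, its tracking error at $x=0$ therefore tends to

$$
\frac F\lambda\Big(1-\frac{l}{l\cosh\mu+\mu\sinh\mu}\Big)>\frac F\lambda\Big(1-\frac1{\cosh\mu}\Big)\ge\Gamma(F,\delta).
$$

The ratio of the left-hand side to $\Gamma(F,0)$ tends to $2+4/l$ as $\lambda\to0$.

The fourth result concerns all closed-loop states.

**Theorem 3.5.** *Under (6)–(9), let $J(t)$ be the sum of the sup-norms of $u^{(i)},u^{\rm ref},v^{(i)},\hat q^{(i)},\hat w^{(i)}$ at time $t$. There is a constant $C$, depending only on $\alpha,\lambda,l$, such that*

$$
J(t)\le C\big(e^{-\lambda t}J(0)+\|r\|_t+\|q^{(i)}+d_0^{(i)}\|_t+\|d_1^{(i)}\|_t+\|f^{(i)}\|_t\big).
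$$

When the tuned folding point is interior, optimality also fixes the decay rate of a linear time-invariant design.

**Proposition 3.6.** *Suppose that the tuned $a$ is less than one. Let $\mathfrak C$ contain the zero tuple. Assume that there are $\phi\in L^1(Q_\infty)$ and $\psi\in L^1(0,\infty)$ such that*

$$
\tilde u^{(i)}(0,\cdot)=\int_0^1\phi(\xi,\cdot)*f^{(i)}(\xi,\cdot)\,d\xi+\psi*d_1^{(i)}
$$

*on every closed-loop trajectory with zero initial data, zero reference, and only agent $i$ disturbed. If the worst-case value $F\|\phi\|_{L^1}+\delta\|\psi\|_{L^1}$ is at most $\Gamma(F,\delta)$, then $\phi$ is the kernel $G$ in (16), which decays exactly at the rate $\sigma$.*

Finally, the optimum can be approached with finite gains.

**Proposition 3.7.** *Keep (6)–(7) with the tuned $a$, and replace (8)–(9) by*

$$
\tau\dot\nu=\hat q(0,\cdot)-\nu,\qquad U_0=r-\nu,\qquad U_1=-k_1(z-z^{\rm ref}),\qquad\tau,k_1>0 .
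$$

*If (5) holds and $|\dot q+\dot d_0|\le\Lambda$, then*

$$
\limsup_{t\to\infty}\|\tilde u(\cdot,t)\|\le\Gamma+\Lambda\tau+\varepsilon(\tau)+\frac{\delta+\Gamma+F/(2\alpha)}{l+k_1}.
$$

*Here $\Gamma=\Gamma(F,\delta)$, the function $\varepsilon(\cdot)$ depends only on $\alpha,\lambda,F,\delta$, and $\varepsilon(\tau)\to0$ as $\tau\to0$.*

## 4 Well-Posedness Analysis

**Theorem 4.1.** *The closed-loop system (2), (3), (6)–(9) has a unique solution, which depends causally on the reference input and the disturbances.*

*Proof.* **Step 1:** Reduce the system to a cascade. We claim that the variables in (10) and $\tilde u$ satisfy

$$
\mathcal Lw=f,\qquad w(0,t)=q+d_0,\qquad w_x(1,t)+lw(1,t)=d_1, \tag{15a}
$$

$$
\mathcal L\tilde q=\mathcal Tf\ \ (x\ne b),\qquad\tilde q_x(0,t)=\tilde q(a,t)=0,\qquad[\tilde q]=0,\qquad[\tilde q_x]=d_1, \tag{15b}
$$

$$
\mathcal L\zeta=0,\qquad\zeta(0,t)=0,\qquad\zeta_x(1,t)+(l+k)\zeta(1,t)=0, \tag{15c}
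$$

$$
\mathcal L\tilde u=f,\qquad\tilde u(0,t)=\tilde q(0,t),\qquad\tilde u(1,t)=\zeta(1,t). \tag{15d}
$$

The jump conditions are absent if $a=1$.

Subtracting (6) from (2) gives (15a), with $Y=w_x(0,\cdot)$ and $Z=w(1,\cdot)$. For $a<1$, the fold $\mathcal Tw$ vanishes at $a$, and

$$
[\mathcal Tw]=-w(1,t)=-Z,\qquad[(\mathcal Tw)_x]=w_x(1,t)=-lZ+d_1 .
$$

Subtracting (7) gives (15b). The case $a=1$ is immediate. By (8), $\zeta(1,t)=z-z^{\rm ref}$, so (6) and (9) give (15c). Finally, $\tilde u(0,t)=q+d_0-\hat q(0,t)=\tilde q(0,t)$, which gives (15d).

Conversely, given a solution of (3) and (15), direct substitution shows that

$$
u=\tilde u+u^{\rm ref},\qquad v=u-w,\qquad\hat q=\mathcal Tw-\tilde q,\qquad\hat w=\zeta+u^{\rm ref}-v
$$

solve the closed-loop system.

**Step 2:** Solve the cascade. Lemma 2.1 applies to (3), (15a), and (15c). Let $\chi(x):=\max\{x,b\}-a$. Then $\tilde q-d_1\chi$ and its spatial derivative have no jump. This function satisfies homogeneous Neumann–Dirichlet conditions on $(0,a)$, with source $\mathcal Tf-(\dot d_1+\lambda d_1)\chi$, so Lemma 2.1 applies to it. The trace $\tilde q(0,\cdot)$ is then an admissible Dirichlet datum, as is $\zeta(1,\cdot)$. Hence Lemma 2.1 applies to (15d). Each step is causal. ∎

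## 5 Stability Analysis

Throughout this section, $s\ge0$ and $\gamma:=\sqrt{(s+\lambda)/\alpha}$, so that $\gamma=\mu$ at $s=0$. We write $S(\xi):=\operatorname{sgn}(a-\xi)$.

### 5.1 Boundedness Analysis for the Disturbance Estimation

For $0\le\xi\le1$, let

$$
G(\xi,t):=\frac2a\sum_{n\ge0}e^{-(\lambda+\alpha(2n+1)^2\omega^2)t}\cos\big((2n+1)\omega\xi\big). \tag{16}
$$

For $\xi\le a$, this is the Neumann–Dirichlet Green function of $(0,a)$ evaluated at $x=0$, so it is nonnegative. The series is odd about $\xi=a$. Hence, on all of $[0,1]$,

$$
S(\xi)G(\xi,t)\ge0,\qquad\check G(\xi,s)=\frac{\sinh\gamma(a-\xi)}{\alpha\gamma\cosh\gamma a}. \tag{17}
$$

Setting $s=0$ gives

$$
\|G\|_{L^1(Q_\infty)}=\int_0^1S\bar G\,d\xi=A,\qquad\alpha\|G(1,\cdot)\|_{L^1}=-\alpha\bar G(1)=B. \tag{18}
$$

*Proof of Theorem 3.1.* The jump in (15b) is a point source of strength $-\alpha d_1$ at $b$. By oddness, $G(b,t)=-G(1,t)$ and $\int_0^aG\,\mathcal Tf\,d\xi=\int_0^1Gf\,d\xi$. Green's formula therefore gives $\tilde q(0,t)=X_0(t)+X(t)$, where

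$$
X_0(t):=\int_0^aG(\xi,t)\tilde q_0(\xi)\,d\xi,\qquad
X:=\int_0^1G(\xi,\cdot)*f(\xi,\cdot)\,d\xi+\alpha G(1,\cdot)*d_1 . \tag{19}
$$

By (18), $|X(t)|\le A\|f\|_t+B\|d_1\|_t$. Moreover,

$$
\int_0^aG(\xi,t)\,d\xi=\frac4\pi\sum_{n\ge0}\frac{(-1)^n}{2n+1}e^{-(\lambda+\alpha(2n+1)^2\omega^2)t}\le\frac4\pi e^{-\sigma t},
$$

because the terms alternate and decrease in modulus. Thus $|X_0(t)|\le\frac4\pi e^{-\sigma t}\|\tilde q_0\|$. Since $\tilde q(0,t)=q+d_0-\hat q(0,t)$, the theorem follows. ∎

### 5.2 Robustness Analysis for the Tracking and Synchronization Errors

Both the upper and the lower bound use the profile

$$
h(x):=\frac1\lambda\Big(2\cosh\big(\mu(x-a)^+\big)-1-m\cosh\mu x\Big),\qquad
m:=\frac{2\cosh\mu(1-a)-1}{\cosh\mu}>0 .
$$

**Lemma 5.1.** *The profile satisfies*

$$
-\alpha h''+\lambda h=S,\qquad h'(0)=h(1)=0,\qquad h'(1)=-\rho,\qquad h(0)=A+\rho B .
$$

*For the tuned $a$, we have $Fh(0)=\Gamma(F,\delta)$. For every $a\in[a_0,1]$,*

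$$
h(0)-h(x)\ge\frac{2\sinh\mu(1-a)}{\lambda\sinh\mu}(\cosh\mu x-1),\qquad0\le x\le a. \tag{20}
$$

*Proof.* The equation and the conditions $h'(0)=h(1)=0$ follow by substitution. The addition formula for $\sinh$ gives

$$
m\sinh\mu-2\sinh\mu(1-a)=\frac{2\sinh\mu a-\sinh\mu}{\cosh\mu}=\alpha\mu\rho\ge0 .
$$

This proves $h'(1)=-\rho$. It also proves (20), since $h(0)-h(x)=m(\cosh\mu x-1)/\lambda$ on $[0,a]$.

For any $g\in H^2(0,1)$ with $g'(0)=g(1)=0$, integration by parts yields

$$
g(0)=\int_0^1\bar G\,(-\alpha g''+\lambda g)\,d\xi-Bg'(1). \tag{21}
$$

Taking $g=h$ gives $h(0)=A+\rho B$.

Finally, let $a$ be tuned. Expanding $\cosh(\mu-\mu a)$ and using $2\sinh\mu a=\sinh\mu+\theta\cosh\mu$ gives

$$
m=\sqrt{4+(\sinh\mu+\theta\cosh\mu)^2}-\cosh\mu-\theta\sinh\mu .
$$

Hence $Fh(0)=F(1-m)/\lambda$ equals (13). ∎

We next recall some classical kernels. For $0\le L_1<L_2$, the ratios

$$
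\frac{\sinh\gamma L_1}{\sinh\gamma L_2},\qquad\frac{\cosh\gamma L_1}{\cosh\gamma L_2} \tag{22}
$$

are Laplace transforms of nonnegative integrable functions. Indeed, they are the transfer functions of $\mathcal L\phi=0$ on $(0,L_2)$ from the Dirichlet datum at $L_2$ to the value at $L_1$, under a homogeneous Dirichlet or Neumann condition at $0$. Nonnegativity follows from the comparison principle.

Likewise, the Dirichlet Green function $D$ of $(0,1)$ and the boundary kernel $P$ of the end $x=0$ are nonnegative, with

$$
\check D(x,\xi)=\frac{\sinh\gamma x\,\sinh\gamma(1-\xi)}{\alpha\gamma\sinh\gamma}\quad(x\le\xi),\qquad
\check P(x)=\frac{\sinh\gamma(1-x)}{\sinh\gamma}.
$$

By (15d) and (19), the kernel from $f$ to $\tilde u(x,\cdot)$ is

$$
K(x,\xi,\cdot):=D(x,\xi,\cdot)+P(x,\cdot)*G(\xi,\cdot).
$$

For $\xi>a$, its two terms have opposite signs. The next lemma shows that they cancel enough to keep the worst error at $x=0$.

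**Lemma 5.2.** *For all $a\in[a_0,1]$ and $0<x<1$,*

$$
\|K(x,\cdot,\cdot)\|_{L^1(Q_\infty)}+\rho B\bar P(x)\le A+\rho B. \tag{23}
$$

*Proof.* **Step 1:** Isolate the positive part. By Lemma 5.1 and (18),

$$
h(x)=\int_0^1\bar D(x,\xi)S(\xi)\,d\xi+\bar P(x)(A+\rho B)=\int_0^1\bar K(x,\xi)S(\xi)\,d\xi+\rho B\bar P(x).
$$

For $\xi<a$, we have $K\ge0$. For $\xi>a$, write $|K|=-K+2K^+$. Then (23) is equivalent to

$$
h(x)+2W(x)\le h(0),\qquad W(x):=\int_a^1\!\!\int_0^\infty K^+(x,\xi,t)\,dt\,d\xi . \tag{24}
$$

If $a=1$, then $W=0$ and (20) proves (24). Assume from now on that $a<1$.

**Step 2:** Locate the positive part for $0<x\le1-a$. Here $x<a$. Put $c:=a+x\le1$. Since $1-x=(1-c)+a$, the addition formula gives

$$
\begin{aligned}
\check K(x,c)&=\frac{\sinh\gamma x}{\alpha\gamma\sinh\gamma\,\cosh\gamma a}\big(\sinh\gamma(1-c)\cosh\gamma a-\sinh\gamma(1-x)\big)\\
&=-\frac{\sinh\gamma x\,\sinh\gamma a}{\alpha\gamma\sinh\gamma}\cdot\frac{\cosh\gamma(1-c)}{\cosh\gamma a}\\
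&=-\check D(x,1-a)\,\frac{\cosh\gamma(1-c)}{\cosh\gamma a}.
\end{aligned}
$$

As $0\le1-c<a$, it follows from (22) and uniqueness of the Laplace transform that $K(x,c,\cdot)\le0$. By (17), we also have

$$
K(x,1,\cdot)=P(x,\cdot)*G(1,\cdot)\le0,\qquad K(x,a,\cdot)=D(x,a,\cdot).
$$

On $[a,1]$, the function $\xi\mapsto\check K(x,\xi)$ solves $\check K_{\xi\xi}=\gamma^2\check K$. Thus, for $a\le\xi_1<\xi<\xi_2\le1$,

$$
\check K(x,\xi)=\frac{\sinh\gamma(\xi_2-\xi)}{\sinh\gamma(\xi_2-\xi_1)}\check K(x,\xi_1)+\frac{\sinh\gamma(\xi-\xi_1)}{\sinh\gamma(\xi_2-\xi_1)}\check K(x,\xi_2).
$$

By (22), both coefficients act as convolutions with nonnegative kernels. Taking $(\xi_1,\xi_2)=(c,1)$ shows that $K\le0$ for $c<\xi<1$. Taking $(\xi_1,\xi_2)=(a,c)$ gives

$$
\int_0^\infty K^+(x,\xi,t)\,dt\le\frac{\sinh\mu(c-\xi)}{\sinh\mu x}\,\bar D(x,a),\qquad a<\xi<c .
$$

Integrating in $\xi$, we obtain

$$
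W(x)\le\frac{\cosh\mu x-1}{\mu\sinh\mu x}\,\bar D(x,a)=\frac{\sinh\mu(1-a)}{\lambda\sinh\mu}(\cosh\mu x-1).
$$

Now (20) proves (24) for $x\le1-a$.

**Step 3:** Treat $1-a<x<1$. Since $K^+\le D$ for $\xi>a$,

$$
h(x)+2W(x)\le H(x):=h(x)+2\int_a^1\bar D(x,\xi)\,d\xi .
$$

On $[0,1]$, the function $H$ solves $-\alpha H''+\lambda H=1$, with $H(0)=h(0)$ and $H(1)=0$. Hence $1-\lambda H$ solves $g''=\mu^2g$ with boundary values $m>0$ and $1$, so it is positive. It follows that $H$ is concave.

By (20),

$$
H(1-a)=h(1-a)+\frac{2\sinh\mu(1-a)}{\lambda\sinh\mu}\big(\cosh\mu(1-a)-1\big)\le H(0).
$$

Concavity then gives $H\le H(0)=h(0)$ on $[1-a,1]$, which completes the proof of (24). ∎

*Proof of Theorem 3.2.* **Step 1:** Estimate the forced response. Let $\eta$ solve

$$
\mathcal L\eta=f,\qquad\eta(0,t)=X(t),\qquad\eta(1,t)=0,\qquad\eta_0=0 .
$$

For $0<x<1$, Green's formula and (19) give

$$
\eta(x,\cdot)=\int_0^1K(x,\xi,\cdot)*f(\xi,\cdot)\,d\xi+\alpha P(x,\cdot)*G(1,\cdot)*d_1 .
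$$

By Lemma 5.2, (18), and $0\le\bar P\le1$,

$$
\begin{aligned}
|\eta(x,t)|&\le A\|f\|_t+B\big((1-\bar P(x))\,\rho\|f\|_t+\bar P(x)\|d_1\|_t\big)\\
&\le A\|f\|_t+B\max\{\|d_1\|_t,\ \rho\|f\|_t\}.
\end{aligned}\tag{25}
$$

**Step 2:** Estimate the free response. The function $\tilde u-\eta$ solves the homogeneous equation with Dirichlet data $X_0$ and $\zeta(1,\cdot)$ and initial datum $\tilde u_0$. Let

$$
\Psi(x,t):=e^{-\sigma t}\,\frac{\cos\big(\omega(x-\frac12)\big)}{\cos(\omega/2)} .
$$

Since $\omega<\pi$, we have $\Psi(\cdot,0)\ge1$. Moreover, $\mathcal L\Psi=0$, $\Psi=e^{-\sigma t}$ at both ends, and $\Psi_x(1,t)+(l+k)\Psi(1,t)=le^{-\sigma t}>0$.

Comparison in (15c) gives $|\zeta|\le E\Psi$. Since $|X_0(t)|\le\frac4\pi Ee^{-\sigma t}$, a second comparison gives $|\tilde u-\eta|\le\frac4\pi E\Psi$. Comparison with $Ee^{-\lambda t}$ likewise bounds $|X_0|$, $|\zeta|$, and then $|\tilde u-\eta|$. Hence $|\tilde u-\eta|\le\beta(t)E$, which together with (25) proves (11).

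**Step 3:** Estimate the synchronization error. The cascade (15) is linear and is the same for all agents. The differences between agents $i$ and $j$ therefore satisfy it with $f^{(i,j)}$ and $d_1^{(i,j)}$, and Steps 1–2 give (12). ∎

### 5.3 ISS Analysis for the Closed-Loop System

*Proof of Theorem 3.5.* Comparison in (3), (15a), and (15c) gives

$$
\|u^{\rm ref}(\cdot,t)\|\le e^{-\lambda t}\|u_0^{\rm ref}\|+\|r\|_t,\qquad\|\zeta(\cdot,t)\|\le e^{-\lambda t}\|\zeta_0\|,
$$

$$
\|w(\cdot,t)\|\le e^{-\lambda t}\|w_0\|+\|q+d_0\|_t+\frac{\|f\|_t}\lambda+\frac{\|d_1\|_t}l .
$$

In (15b), the kernel from $d_1$ to $\tilde q(x,\cdot)$ has one sign, and its $L^1$ norm is

$$
\frac{\cosh(\mu\min\{x,b\})\,\sinh\big(\mu(a-\max\{x,b\})\big)}{\mu\cosh\mu a}\le\frac1\mu .
$$

Hence $\|\tilde q(\cdot,t)\|\le e^{-\lambda t}\|\tilde q_0\|+2\|f\|_t/\lambda+\|d_1\|_t/\mu$. Combine these bounds with (11) and the inverse formulas in Section 4. The constants $A,B,\rho$ are bounded on $[a_0,1]$, so the claim follows. ∎

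### 5.4 Optimality Analysis

*Proof of Theorem 3.3.* Let $a$ be tuned, and write $\Gamma=\Gamma(F,\delta)$.

**Step 1:** Make the source of $h$ continuous. If $a=1$, put $S_n:=1$. Otherwise, put

$$
S_n(x):=\max\{-1,\min\{1,n(a_n-x)\}\}.
$$

We have $S_n\le S$ for $a_n=a-1/n$, and $S_n\ge S$ for $a_n=a+1/n$. We may therefore choose $a_n$ between these values so that $\int_0^1(S_n-S)\cosh\mu x\,dx=0$.

Let $h_n\in C^2([0,1])$ solve $-\alpha h_n''+\lambda h_n=S_n$ with $h_n'(0)=h_n(1)=0$. The maximum principle gives $|h_n|\le1/\lambda$. Testing with $\cosh\mu x$ gives

$$
-\alpha h_n'(1)\cosh\mu=\int_0^1S_n\cosh\mu x\,dx,
$$

so $h_n'(1)=h'(1)=-\rho$. By (21), $h_n(0)\to h(0)$. Fix $n$ such that $Fh_n(0)\ge\Gamma-\varepsilon$.

**Step 2:** Construct a perturbation that the outputs cannot detect. Choose $0<\kappa\le\min\{\lambda,\varepsilon\lambda/F\}$, and let

$$
\Delta(x,t):=F(1-e^{-\kappa t})h_n(x).
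$$

Then $\Delta(\cdot,0)=0$ and $\Delta_x(0,t)=\Delta(1,t)=0$. Furthermore,

$$
|\mathcal L\Delta|\le F\Big(1-e^{-\kappa t}+\frac\kappa\lambda e^{-\kappa t}\Big)\le F,\qquad
|\Delta_x(1,t)+l\Delta(1,t)|\le\rho F\le\delta,
$$

and we have $|\Delta(0,t)|\le F/\lambda$ and $|\Delta_t(0,t)|\le\varepsilon$.

**Step 3:** Compare two trajectories. Take an undisturbed closed-loop trajectory and add $\pm\Delta$ to the state of agent $i$. The result solves (2) with the same commands and with

$$
f^{(i)}=\pm\mathcal L\Delta,\qquad q^{(i)}=\pm\Delta(0,\cdot),\qquad d_0^{(i)}=0,\qquad d_1^{(i)}=\pm\Delta_x(1,\cdot).
$$

All signals in (4) are unchanged. Both choices are thus closed-loop trajectories, and they have the same $q_{\rm est}$.

Each quantity in the theorem has the form $|R(t)\pm\Delta(0,t)|$, where $R$ does not depend on the sign. The two values add up to at least $2\Delta(0,t)$, which tends to $2Fh_n(0)$. One of them therefore has upper limit at least $\Gamma-\varepsilon$. Adding $\mp\Delta$ to agent $j$ as well replaces $\Delta$ by $2\Delta$ in $u^{(i,j)}$. ∎

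*Proof of Proposition 3.6.* Let $g\in C^2([0,1])$ satisfy $g'(0)=g(1)=0$. Taking $u^{(i)}=(1-e^{-t})g(x)$ and all other states zero gives a closed-loop trajectory, since all its signals vanish. Taking Laplace transforms in the assumed representation yields

$$
g(0)=\alpha\int_0^1\check\phi(\xi,s)(\gamma^2g-g'')\,d\xi+\check\psi(s)g'(1) \tag{26}
$$

for $s>0$, and by continuity for $s=0$. Compactly supported $g$ give $\check\phi_{\xi\xi}=\gamma^2\check\phi$. Integration by parts then gives $\alpha\check\phi_\xi(0,s)=-1$.

Since $\check\phi$ is smooth in $\xi$, identity (26) extends by density to $g=h$. At $s=0$, using $\rho F=\delta$, we obtain

$$
\Gamma(F,\delta)=F\iint_{Q_\infty}S\phi\,d\xi\,dt-\delta\int_0^\infty\psi\,dt\le F\|\phi\|_{L^1}+\delta\|\psi\|_{L^1}\le\Gamma(F,\delta).
$$

Equality forces $S\phi\ge0$ almost everywhere. As $a<1$, continuity gives $\check\phi(a,s)=0$. This condition, the condition at $\xi=0$, and the differential equation determine $\check\phi$. By (17), $\check\phi=\check G$. ∎

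### 5.5 Robustness Analysis for Finite Gains

*Proof of Proposition 3.7.* Equations (15a) and (15b) do not depend on the control laws. They determine $\hat q$, then $\nu$, and then $u$ and $v$ by Lemma 2.1.

Let $\Phi_\tau(t):=\tau^{-1}e^{-t/\tau}$. We have $\hat q(0,\cdot)=q+d_0-X_0-X$, and $\nu$ differs from $\Phi_\tau*\hat q(0,\cdot)$ by a decaying term. By (19),

$$
\limsup_{t\to\infty}|\hat q(0,t)-\nu(t)|\le\Lambda\tau+\varepsilon(\tau),
$$

where

$$
\varepsilon(\tau):=F\|G-\Phi_\tau*G\|_{L^1(Q_\infty)}+\alpha\delta\|G(1,\cdot)-\Phi_\tau*G(1,\cdot)\|_{L^1}.
$$

Since $\Phi_\tau$ is an approximate identity, $\varepsilon(\tau)\to0$ as $\tau\to0$.

Let $\eta$ be as in the proof of Theorem 3.2. By (25) and (14), $|\eta|\le\Gamma$. Comparison with $\Gamma(1-x)+Fx(1-x)/(2\alpha)$ gives $|\eta_x(1,t)|\le\Gamma+F/(2\alpha)$. The difference $\phi:=\tilde u-\eta$ satisfies $\mathcal L\phi=0$ and

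$$
\phi(0,t)=\hat q(0,t)-\nu(t)+X_0(t),\qquad\phi_x(1,t)+(l+k_1)\phi(1,t)=d_1(t)-\eta_x(1,t).
$$

Starting from a large time, compare $\pm\phi$ with a constant plus a multiple of $e^{-\lambda t}$. Since $X_0(t)\to0$, this gives

$$
\limsup_{t\to\infty}\|\phi(\cdot,t)\|\le\Lambda\tau+\varepsilon(\tau)+\frac{\delta+\Gamma+F/(2\alpha)}{l+k_1}.
$$

Adding the bound for $\eta$ completes the proof. ∎

## 6 Numerical Results

We evaluate the formulas for the example of [2], where $N=5$, $\alpha=l=1$, $\lambda=5$, and the coupling gains are $0.1,0.2,\dots,0.5$. For the fifth agent, the constant in (1) is $\widetilde{\mathcal C}_5\approx1.77$.

| Tracking estimate | Gain for $f$ | Gain for $d_0$ | Gain for $d_1$ | Decay rate |
|---|---|---|---|---|
| [2, Theorem 3.2], agent 5 | $>0.709$ | $1.77$ | $1.77$ | $<5$ |
| (11) with $a=1$ | $0.158$ | $0$ | $0$ | $7.47$ |
| (11) with $a=a_0\approx0.704$ | $0.139$ | $0$ | $0.126$ | $9.97$ |

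By Theorem 3.3, no scheme admits an estimate independent of $q$ whose gain for $f$ is smaller than $\Gamma(1,0)\approx0.1386$.

## 7 Conclusion

For the MAS of [2], the least worst-case asymptotic tracking and synchronization errors are $\Gamma(F,\delta)$ and $2\Gamma(F,\delta)$. A linear controller built on the folded observer attains both. Since it is decentralized, communication cannot lower these errors when every agent receives the reference. The proofs use constant coefficients, $\lambda>0$, and exact measurements. The optimal errors for unstable agents, variable coefficients, or noisy sensors are not determined here.

## References

[1] L. Aguilar, Y. Orlov, and A. Pisano. Leader-follower synchronization and ISS analysis for a network of boundary-controlled wave PDEs. *IEEE Control Systems Letters*, 5(2):683–688, 2021.

[2] Y. Bi, J. Zheng, G. Zhu, and J. Zhang. Robust synchronization for multi-agent systems governed by PDEs with observable and unobservable disturbances. arXiv:2605.19992, 2026.

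[3] C. Briat and M. Khammash. Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays. *Automatica*, 74:206–213, 2016.

[4] M. A. Dahleh and J. B. Pearson. $L^1$-optimal compensators for continuous-time systems. *IEEE Transactions on Automatic Control*, 32(10):889–895, 1987.

[5] J. Deutscher. Robust cooperative output regulation for a network of parabolic PDE systems. *IEEE Transactions on Automatic Control*, 67(1):451–459, 2022.

[6] Y. El Gantouh, J. Zheng, and G. Zhu. Well-posedness of boundary control systems and application to ISS for coupled heat equations with boundary disturbances and delays. arXiv:2603.12029, 2026.

[7] H. Feng and B.-Z. Guo. New unknown input observer and output feedback stabilization for uncertain heat equation. *Automatica*, 86:1–10, 2017.

[8] J. Han. From PID to active disturbance rejection control. *IEEE Transactions on Industrial Electronics*, 56(3):900–906, 2009.

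[9] J.-P. Humaloja and L. Paunonen. Active disturbance rejection for boundary control systems. arXiv:2607.19144, 2026.

[10] I. Karafyllis and M. Krstic. ISS in different norms for 1-D parabolic PDEs with boundary disturbances. *SIAM Journal on Control and Optimization*, 55(3):1716–1751, 2017.

[11] A. B. Kurzhanski and A. Y. Khapalov. On the guaranteed state estimation problem for parabolic systems. IIASA Working Paper WP-87-114, 1987.

[12] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, Providence, RI, 1968.

[13] C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, pages 1–54. Plenum, New York, 1977.

[14] A. Pilloni, A. Pisano, Y. Orlov, and E. Usai. Consensus-based control for a network of diffusion PDEs with boundary local interaction. *IEEE Transactions on Automatic Control*, 61(9):2708–2713, 2016.

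[15] J. Zheng and G. Zhu. Generalized Lyapunov functionals for the input-to-state stability of infinite-dimensional systems. *Automatica*, 172:112005, 2025.
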